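# Small Indivisibilities in Sequential Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When actions are 0 or 1, sequential play in a linear-quadratic network game has the same outcome in every order. This paper asks what happens when the indivisibility is small, so that actions are multiples of $\delta$. We assume that each agent's link weights sum to at most $1/4$. With simultaneous moves, the indivisibility shifts pure equilibria by less than $\delta$. With sequential moves, each layer of leaders can take a square root of the shift. It is $O(\delta^{2^{1-h}})$, where $h$ is a depth determined by the network and the order. Suitable parameters attain this rate on complete networks, and on trees where parents move first. For fixed rational weights the shift is only $O(\delta)$, but this is atypical. If parameters are drawn from a density and $n$ agents move in order along a line, the shift has exact order $\delta^{(1+3^{1-n})/2}$ in probability. On complete trees with many children per parent, played from the root down, the typical exponent approaches the worst case.

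*JEL Codes:* C72, D85. *Keywords:* networks, indivisibilities, strategic complements, sequential moves

---

Many actions come in units: firms hire whole workers, and schools buy whole computers. Models of peer effects usually ignore this, on the grounds that a small unit should make a small difference. Langtry, Taylor and Zhang (2024) study the opposite extreme. They restrict the game of Ballester, Calvó-Armengol and Zenou (2006) to the actions 0 and 1, and find that every order of moves leads to the same outcome. With divisible actions the order does matter. So a large indivisibility makes sequential play more robust.

This paper asks what a small one does. If actions are multiples of $\delta$, how far is the sequential outcome from its divisible counterpart? The natural guess is about one unit, which is correct when moves are simultaneous.

With sequential moves the guess is wrong. A follower responds in steps, so her leader gains about $\delta$ by pushing her just over a step. Moving a distance $e$ from the smooth optimum costs the leader only about $e^2$, so she will travel up to $\sqrt\delta$ to do this. She may therefore behave as if her own unit were $\sqrt\delta$, and her own leader can exploit that in turn.

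We first show that this compounding is the worst that can happen, and that it does happen. About $\log_2\log_2(1/\delta)$ agents are enough to turn a unit of size $\delta$ into a distortion that does not vanish with $\delta$.

That construction tunes the parameters to $\delta$. Our main results concern parameters that are fixed in advance and drawn from a density. On a line the distortion is of order $\delta^{2/3}$ with two agents, $\delta^{5/9}$ with three and $\delta^{14/27}$ with four, and the exponent falls towards $1/2$. Branching removes this floor. On trees with many children per parent, typical parameters do almost as badly as the worst ones.

### Related Literature

The closest paper is Langtry et al. (2024), whose preferences, timing and tie-breaking rule we adopt. Zhou and Chen (2015) study sequential moves in the divisible game. Hellwig et al. (1990) approximate continuous games of perfect information by discrete ones, and prove convergence of equilibrium paths. We are concerned with the rate. Distances between integer and continuous optima are studied for a single decision maker by Cook et al. (1986), and for a leader and a follower by Sankaranarayanan and Vatsalya (2024). We know of no earlier rates for many layers of leaders, or for typical parameters.

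Several ingredients are borrowed. A single square root is the familiar observation that first-order deviations have second-order costs (Akerlof and Yellen, 1985). Our depth is the height of an elimination tree, whose minimum over orders is the tree-depth. Pan (2024) uses tree-depth to count the stages needed for coordination in binary games. Our proof for lines follows the lattice view of gap problems in Marklof and Strömbergsson (2017). Our proof for trees is in the spirit of the isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006).

## 1 Model

**Agents and the network.** There are $n$ agents. The network is a non-negative matrix $G$ with zero diagonal, which need not be symmetric. Agents $i$ and $j$ are *linked* if $G_{ij}+G_{ji}>0$.

**Actions, Timing, Preferences.** Agents move in the order $1,\dots,n$ and see all earlier actions. Payoffs are
$$u_i=x_i\Big(a_i+\sum_jG_{ij}x_j\Big)-\tfrac12x_i^2 .$$
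These are the preferences in Langtry et al. (2024), divided by each agent's cost parameter. Throughout, parameters are *admissible*: $a_i\in[1,2]$ and $\sum_jG_{ij}\le1/4$ for all $i$. In the *divisible game* actions lie in $[0,10]$. In the *indivisible game* they lie in $\delta\mathbb Z\cap[0,10]$, where $0<\delta\le1/10$. The bounds 0 and 10 never bind.

**Equilibrium.** We study subgame perfect equilibrium, with ties broken towards the higher action. Write $x^0$ and $x^\delta$ for the outcomes of the two games. The *distortion* is
$$D(\delta)=\max_i|x_i^\delta-x_i^0| .$$
We make no attempt to optimise numerical constants.

### 1.1 Discussion: two benchmarks

First, suppose that moves are simultaneous. Each agent then rounds $a_i+\sum_jG_{ij}x_j$ to a nearest grid point. So every pure equilibrium lies within $(\delta/2)/(1-1/4)=2\delta/3$ of the divisible equilibrium $(I-G)^{-1}a$, whatever the number of agents.

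Second, order independence already fails with three levels. Let actions be $\{0,1,2\}$, with $a=(1,1.1)$, $G_{12}=1/5$ and $G_{21}=1/4$. Agent 1's best response is always 1. Agent 2's is 2 if $x_1=2$, and 1 otherwise. If agent 2 leads, the outcome is $(1,1)$. If agent 1 leads, she earns $0.8$ from action 2 and $0.7$ from action 1, so the outcome is $(2,2)$.

## 2 Targets and Overshoots

It helps to measure each action against what the agent would have done in the divisible game.

**Definition 1.** Agent $i$'s *target*, $m_i$, is her equilibrium action in the divisible game after the history $(x_1,\dots,x_{i-1})$. Her *overshoot* is $z_i=x_i-m_i$.

**Lemma 1.** *In both games, every optimal action lies in $[0.1,9]$. Targets are affine, $m_i=b_i+\sum_{j<i}B_{ij}x_j$, where $B\ge0$ depends only on $G$. Let $T=(I-B)^{-1}$, $C=GT$ and $\kappa_i=1-2C_{ii}$. Then $\kappa_i\in[\frac12,1]$, the rows of $T$ sum to at most 10, and every profile satisfies $x-x^0=Tz$ and*
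$$u_i=\frac{\kappa_i}{2}\big(m_i^2-z_i^2\big)+x_i\sum_{j>i}C_{ij}z_j. \tag{1}$$

So an agent pays a quadratic cost for her own overshoot, and gains linearly from the overshoots of later agents. This asymmetry drives all of our results.

## 3 The Worst Case

**Definition 2.** Agent $j>i$ is a *follower* of $i$ if a path of links joins them within $\{i,\dots,n\}$. An agent with no followers has *depth* $h_i=1$. Otherwise $h_i$ is one more than the largest depth of a follower. The depth of the game is $h=\max_ih_i$.

A complete network has depth $n$ in every order. If parents in a tree move before their children, the depth is the number of levels.

**Proposition 1.** *At every history, every optimal action satisfies $|z_i|\le201\,\delta^{2^{1-h_i}}$. Hence $D(\delta)\le2010\,\delta^{2^{1-h}}$.*

**Proposition 2.** *Suppose a graph contains a path of $\ell$ agents who move in the order of the path. For every $\delta$, there is a non-empty open set of admissible parameters on that graph for which $D(\delta)\ge\delta^{2^{1-\ell}}/300$.*

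The bounds match, up to an absolute constant, on complete networks and on trees where parents move first. They also show that the order of moves has a large effect on the worst case.

**Corollary 1.** *Consider a line of $n$ agents.*

*(i) If they move from one end to the other and $n\ge1+\log_2\log_2(1/\delta)$, some admissible parameters give $D(\delta)\ge1/600$.*

*(ii) If a middle agent moves first, and each remaining half is ordered in the same way, all admissible parameters give $D(\delta)\le2010\,\delta^{1/n}$.*

## 4 Fixed Parameters

The parameters in Proposition 2 depend on $\delta$. We now fix them and let $\delta$ shrink. One special case suggests that the amplification then disappears.

**Proposition 3.** *If $G$ is rational, then $D(\delta)\le K\delta$ for a constant $K$ that depends only on $G$.*

With rational weights, the pattern of overshoots repeats after a bounded number of grid points, so a leader gains nothing by looking further away. Typical weights have no such repetition.

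**Definition 3.** Parameters on a graph are *random* if the $a_i$ and the two weights on each link have a joint density on the admissible set. The density does not depend on $\delta$.

Agents know the realised parameters. The randomness only serves to define what is typical.

### 4.1 Lines

**Proposition 4.** *Suppose $n$ agents on a line move from one end to the other, and parameters are random. Let*
$$\gamma_n=\tfrac12\big(1+3^{1-n}\big).$$
*For every $\varepsilon>0$ there is a $K$ such that, for all small $\delta$,*
$$\Pr\big(K^{-1}\delta^{\gamma_n}\le D(\delta)\le K\delta^{\gamma_n}\big)\ge1-\varepsilon .$$

The intuition is as follows. Suppose a follower moves in steps of size about $e_k$. A leader who searches over a distance $e$ can reach about $e/e_k$ of them. Her own grid makes her miss each step by up to $\delta$, so her smallest miss is about $\delta e_k/e$. Balancing this against the cost $e^2$ gives $e_{k+1}^3=\delta e_k$, and $e_1=\delta$.

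This treats the follower's steps as equally attractive, which they are not. A rare, unusually attractive step would draw the leader from much further away. Most of the proof goes into showing that steps come in boundedly many types, and that the most attractive type is common.

### 4.2 Trees

On a line, the typical exponent stays above $1/2$. A leader with many children has more reason to search, because she wants all of them to be just past a step at once.

**Proposition 5.** *Consider the complete tree with $h\ge2$ levels and $d\ge5\cdot2^h$ children per parent. Suppose parents move before their children, and parameters are random. With probability tending to one as $\delta\to0$,*
$$\delta^{\,2^{1-h}+10h/d}\le D(\delta)\le2010\,\delta^{\,2^{1-h}} .$$

So with enough branching, untuned parameters come arbitrarily close to the worst-case exponent. In particular, no positive power of $\delta$ bounds the typical distortion on all networks.

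## 5 Conclusion

An indivisibility makes the order of moves irrelevant when the only actions are 0 and 1. On a fine grid it gives leaders something to exploit, and the effect compounds across layers. The divisible model is still the limit for any fixed network, but the approach to that limit can be very slow.

Two questions remain open. We have not shown that depth gives the exact worst case when no path of $h$ agents moves in order. And we do not know the exact typical rate beyond lines.

## A Proofs

### Proof of Lemma 1

Whatever others do, $a_i+(Gx)_i\in[1,4.5]$. So the action nearest 1 secures more than $0.49$, while actions below $0.1$ or above $9$ give at most $0.45$.

Now use backward induction in the divisible game. Suppose later actions are affine in $(x_1,\dots,x_i)$ with non-negative slopes. They lie in $[0.1,9]$ throughout $[0,10]^i$, so their slopes $T_{li}$ in $x_i$ are below 1. Agent $i$ therefore maximises $x_iA-\kappa_ix_i^2/2$. Here $A$ is affine in the history with non-negative slopes, and $\kappa_i=1-2\sum_lG_{il}T_{li}\in[\frac12,1]$. Her optimum is interior, so $m_i=A/\kappa_i$. This completes the induction, and shows that $B$ is obtained from $G$ by rational operations.

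Since $m_i\in[0.1,9]$ at every history, the rows of $B$ sum to at most $0.9$. So those of $T$ sum to at most 10. We have $z=(I-B)x-b$, which vanishes at $x^0$, so $x-x^0=Tz$. When $z_j=0$ for all $j>i$, agent $i$'s payoff is $\kappa_im_ix_i-\kappa_ix_i^2/2=\kappa_i(m_i^2-z_i^2)/2$. Later overshoots add $\sum_{j>i}C_{ij}z_j$ to $(Gx)_i$, which gives (1). ∎

### Proof of Proposition 1

Once $i$ has moved, the components of the network on $\{i+1,\dots,n\}$ play separate games. So $T_{lj}=0$ when $l$ and $j$ lie in different components. If $j>i$ is not a follower of $i$, her component contains no agent linked to $i$. Hence $C_{ij}=0$.

We induct on depth, allowing earlier actions to be any numbers in $[0,10]$. If $h_i=1$, then $|z_i|\le\delta/2$. Otherwise put $E=\delta^{2^{1-h_i}}$. Every follower has $|z_j|\le201E^2$, and the rows of $C$ sum to at most $5/2$. So the last term of (1) is at most $25\cdot201E^2$ in absolute value. Comparing an optimal action with the grid point nearest $m_i$ gives
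$$z_i^2\le\delta^2/4+200\cdot201E^2\le201^2E^2 .$$
The bound on $D$ follows from $x^\delta-x^0=Tz$. ∎

### Proof of Proposition 2

Label the path $1,\dots,\ell$, and for now give all other links weight zero. Set $G_{i,i+1}=g=1/100$. Call $s=a_i+G_{i,i-1}x_{i-1}$ agent $i$'s *intercept*, with $s=a_1$ for the first agent.

Working backwards, we choose the parameters of agents after $i$ so that the following holds. There are $s_i\in(1,2)$ and actions $p_i<q_i$ such that $i$'s unique optimum is $p_i$ for $s$ just below $s_i$, and $q_i$ for $s$ just above it. Moreover, $J_i=q_i-p_i$ satisfies
$$\delta^{2^{i-\ell}}/100\le J_i\le1/2 .$$
For $i=\ell$, take $s_\ell$ midway between two adjacent grid points.

Suppose this holds for $i+1$, and write $J=J_{i+1}$. Let $q$ be a grid point nearest $3/2+gp_{i+1}$. Set $G_{i+1,i}=\eta$ and $a_{i+1}=s_{i+1}-\eta(q-\delta/2)$. For small enough $\eta>0$, agent $i+1$ plays $q_{i+1}$ if $x_i\ge q$, and $p_{i+1}$ otherwise. With $y=s+gp_{i+1}$, agent $i$ therefore maximises
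$$-\tfrac12(x-y)^2+gJx\,\mathbf 1\{x\ge q\}.$$

The advantage of her best $x\ge q$ over her best $x<q$ is continuous and strictly increasing in $y$. It is negative at $y=1$ and positive at $y=q-\delta/2$. Let $y$ be its zero, and put $s_i=y-gp_{i+1}$. Let $p_i<q\le q_i$ be her optima just below and just above this point. Both are optimal at $y$, and $|p_i-y|\le\delta/2$. Comparing $p_i$ with $q$ and with $q_i$ gives
$$(q-y)^2\ge2gJq\ge0.029J,\qquad(q_i-y)^2\le20gJ+\delta^2/4\le0.33^2 .$$
The second inequality gives $J_i\le1/2$ and $s_i\in(1,2)$. The first gives
$$J_i\ge\max\{\delta,\ q-y-\delta/2\}\ge\tfrac23(q-y)\ge\sqrt J/10,$$
which completes the induction.

As $a_1$ crosses $s_1$, $x_1^\delta$ jumps by $J_1$ while $x_1^0$ moves continuously. So on one side $D(\delta)>J_1/3$. Choose the remaining $a_j\in(1,2)$ to avoid ties. Every choice at every history is then strict, so the inequality survives small changes in the parameters. These include giving the other links small positive weights. ∎

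### Proof of Corollary 1

In (i), $\delta^{2^{1-n}}\ge1/2$, and Proposition 2 applies. In (ii), the depth is at most $\lfloor\log_2n\rfloor+1$, so $2^{1-h}\ge1/n$ and Proposition 1 applies. ∎

### Proof of Proposition 3

It suffices to treat small $\delta$. The matrices $B$ and $C$ are rational. We show by backward induction that $z_i=O(\delta)$, and that $z_i$ depends on the grid history only modulo $Q_i\delta$, for an integer $Q_i$ determined by $G$.

Suppose this holds for all $j>i$. Let $W=\sum_{j>i}C_{ij}z_j$ along the continuation, so $W=O(\delta)$. For a sufficiently divisible integer $Q$, shifting $(x_1,\dots,x_i)$ by multiples of $Q\delta$ leaves each later overshoot unchanged in turn. So $W$ has period $Q\delta$ in these actions. Since $z=(I-B)x-b$, we may also take all differences between values of $W$ to lie in $(\delta/Q)\mathbb Z$.

Let $W^*$ be the maximum of $W$ over $x_i$. By (1), agent $i$ minimises
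$$\tfrac{\kappa_i}2\big(x_i-m_i-W^*/\kappa_i\big)^2+x_i(W^*-W).$$
By periodicity, some action with $W=W^*$ makes this $O(\delta^2)$. Any action $x_i\ge0.1$ with $W<W^*$ makes it at least $\delta/(10Q)$. So for small $\delta$, she picks the action nearest $m_i+W^*/\kappa_i$ among those with $W=W^*$. Thus $z_i=O(\delta)$.

A sufficiently divisible shift of the history leaves the function $W$ unchanged and moves $m_i$ by a multiple of $Q\delta$. So it leaves $z_i$ unchanged. This completes the induction, and $x^\delta-x^0=Tz=O(\delta)$. ∎

### Conventions for Propositions 4 and 5

Under a fixed density, sets of small Lebesgue measure have small probability. Also, finitely many closed boxes in the interior of the parameter set cover all but an arbitrarily small part of it. So we may take the parameters to be independent and uniform on such a box. Implied constants may depend on the box and the graph.

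In a tree, an agent's *intercept* is $s=a_i+G_{ip}x_p$, where $p$ is her parent. For the root it is $a_i$. Her payoff is $sx_i$ plus a function of $x_i$ that does not depend on $s$. So her action is a non-decreasing step function $f_i(s)$. Her target $m_i(s)$ is affine, with slope $1/\kappa_i\in[1,2]$. Neither function depends on $a_i$ or $G_{ip}$.

### Proof of Proposition 4

Number the agents from the end, so that agent 1 moves last. Agent $k$ puts weight $g_k$ on $k-1$ and $\beta_k$ on $k+1$. Let $e_k=\delta^{\gamma_k}$. Then $e_k=o(e_{k+1})$, $e_k^2=o(\delta)$, and
$$e_{k+1}^3=\delta e_k,\qquad e_k\prod_{j=2}^ke_j^2=\delta^k. \tag{2}$$

Let $s_k^0$ be $k$'s intercept in the divisible outcome. Omitting terms that refer to missing agents, the first-order conditions give
$$s_k^0=(1-g_k\beta_{k-1}/\kappa_{k-1})x_k^0-g_kx_{k-1}^0,\qquad a_k=s_k^0-\beta_kx_{k+1}^0 .$$
So we may use $(G,x^0)$ as coordinates, and take these to be independent and uniform on a box. Fix the $g_k$, and reveal $x_1^0,\beta_1,x_2^0,\beta_2,\dots$ in turn. Once $x_k^0$ is revealed, we know $s_k^0$ and the game among agents $1,\dots,k$ as a function of $k$'s intercept.

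Call that intercept $s$ *near* if $|s-s_k^0|\le\delta^{k2^{-n}/n}$. Suppose agent $k+1$ has a near intercept, and acts optimally or within $O(e_{k+1})$ of her target. By Proposition 1, $k$'s intercept is then near too, for small $\delta$.

We say that a statement holds *typically* if, for small $\delta$, it fails with a probability that can be made arbitrarily small by adjusting its constants. Each such failure will be determined by what has been revealed so far. We discard it, and take later expectations over the remaining event.

**Claim.** *Typically there are an affine function $\tilde m_k$ with coefficients within $O(e_k)$ of those of $m_k$, numbers $\alpha_{kj}=O(1)$, and a set $W_k\subseteq\mathbb R^{k-1}$, all known once $x_k^0$ is revealed, with the following properties. For a grid profile $y=(y_1,\dots,y_k)$, define*
$$w_k=\tilde m_k(s)-y_k-\sum_{j<k}\alpha_{kj}w_j, \tag{3}$$
*where each $w_j$ with $j<k$ is evaluated at $j$'s intercept $a_j+\beta_jy_{j+1}$. Then for a constant $c>0$ and all near $s$:*

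*(a) The outcome satisfies $0\le w_k=O(e_k)$, and $w_j=O(e_{j+1}^2)$ for $j<k$.*

*(b) A grid profile with $0\le w_k\le ce_k$ is the outcome if and only if $(w_1,\dots,w_{k-1})\in W_k$.*

*(c) $W_k$ is a non-empty union of bounded half-open cells of a rectangular partition. In coordinate $j$, the cut points have size $O(e_{j+1}^2)$ and are at least $ce_{j+1}^2$ apart.*

For $k=1$, take $\tilde m_1(s)=s+\delta/2$, $c=1/2$ and $W_1=\mathbb R^0$. Suppose the claim holds up to $k$. Write $e=e_{k+1}$ and $x=y_{k+1}$. For $v\in(\delta\mathbb Z)^{k+1}$, let $\dot w(v)$ be the change in $w=(w_1,\dots,w_k)$ when $v$ is added to $y$.

**Step 1: counting.** Let $A_1,\dots,A_k=o(\delta)$. We show that the expected number of $v\ne0$ with $|v_{k+1}|\le X$ and all $|\dot w_j(v)|\le A_j$ is
$$O\Big(\frac X\delta\prod_{j\le k}\frac{A_j}\delta\Big). \tag{4}$$
By (3), such a vector has $v_j=\sigma_j\beta_jv_{j+1}+o(\delta)$, where $\sigma_j$ is the slope of $\tilde m_j$. So its coordinates are all non-zero and of comparable size. There are $O(X/\delta)$ choices of $v_1$.

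Given $v_1,\dots,v_j$, there are $O(|v_j|/\delta)$ possible values of $v_{j+1}$. Each meets the $j$th constraint with probability $O(A_j/|v_j|)$ over the draw of $\beta_j$. So each partial vector has $O(A_j/\delta)$ extensions in conditional expectation. This proves (4).

**Step 2: locating the optimum.** Substitute (3) into the payoff $sx-x^2/2+g_{k+1}xy_k$. Agent $k+1$ then minimises the loss
$$L=\tfrac12\zeta^2+x\varphi(w),\qquad\zeta=x-\hat m(s),$$
where $\hat m$ is affine with coefficients within $O(e_k)$ of those of $m_{k+1}$, and
$$\varphi(w)=\frac{g_{k+1}}{1-2g_{k+1}\sigma_k\beta_k}\Big(w_k+\sum_{j<k}\alpha_{kj}w_j\Big).$$
Define the *frozen loss* by replacing $x\varphi(w)$ with $x^0_{k+1}\varphi(w)$.

Measure $\zeta$ in units of $R^ke$, and $w_j$ in units of $e_{j+1}^2/R$, for a constant $R$. By (2) and (3), grid profiles form a translate of a lattice of covolume one. By (4), its shortest non-zero vector typically has length at least a constant that does not depend on $R$.

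Minkowski's second theorem bounds the product of the successive minima of such a lattice by a constant depending only on the dimension (Cassels, 1959). So its covering radius is bounded independently of $R$. Take $R$ large and use (c). Then every translate of the lattice contains a *witness*: a point with
$$\zeta=O(e),\qquad w\in W_k\times[0,e^2].$$

Let $\Omega=W_k\times[0,\infty)$, and call a grid profile a *candidate* if $w\in\Omega$. Let the *$K$-box* be the set where $|\zeta|\le Ke$ and all $|w_j|\le Ke_{j+1}^2$. Since $e^2=o(e_k)$, (b) shows that a candidate in any fixed $K$-box is the actual continuation after its action $x$. So a witness is available to agent $k+1$, and it has loss $O(e^2)$.

At her optimum $x\ge0.1$, and (a) gives $w_k\ge0$ and $w_j=o(e^2)$ for $j<k$. A loss of $O(e^2)$ therefore forces $\zeta=O(e)$ and $w_k=O(e^2)$. By (b), the outcome is a candidate.

The same bounds hold for any real point with $w\in\Omega$ whose frozen loss is at most that of a witness. Fix $K$ so that the $K$-box contains all such points, all witnesses, and the outcome for every near $s$.

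**Step 3: separation.** Let $V$ be the set of $v\neq0$ with $(v_{k+1},\dot w(v))$ in the $3K$-box. For $v\in V$, put
$$\theta_v=\varphi(\dot w(v))/v_{k+1},\qquad t_v=v_{k+1}/2-x_{k+1}^0\theta_v .$$
Refine the partition that defines $\Omega$ by adding its translates by $\dot w(v)$, for $v\in V$. We show that typically, for a constant $c'>0$:

(i) every non-zero lattice vector in the $6K$-box has $|v_{k+1}|\ge c'e$;

(ii) the refined cut points in coordinate $j$ are at least $c'e_{j+1}^2$ apart;

(iii) the numbers $t_v$, for $v\in V$, are at least $c'e$ apart.

Part (i) follows from (4). It gives $|V|=O(1)$, and shows that $\theta_v$ is well defined and $O(e)$. For $j=k$ the only old cut point is 0, so (ii) also follows from (4).

For $j<k$, (ii) can fail only if some non-zero $v$ in the $6K$-box has $\dot w_j(v)$ within $c'e_{j+1}^2$ of a difference of old cut points. There are $O(1)$ such differences, all known before $\beta_k$. Fix one, and consider the partial vectors $(v_1,\dots,v_k)$ that satisfy this condition and the box constraints, with $v_k=O(e)$. Subtracting one of them from the rest gives vectors in a box centred at zero. So by (2), and (4) at the previous level, their expected number is $O(1+c'e/e_k)$. Each non-zero one has $O(e^2/\delta)=O(e_k/e)$ extensions in conditional expectation. The failure probability is thus $O(c')+o(1)$.

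For (iii), $V$ and the $\theta_v$ are known before $x_{k+1}^0$. Each difference $t_v-t_{v'}$ is affine in $x^0_{k+1}$. By (i), its constant term is at least a constant times $e$ in absolute value. So it lies within $\eta e$ of zero with probability $O(\eta)$. A union bound gives (iii), after reducing $c'$.

**Step 4: the most attractive step.** Direct calculation gives
$$L(y)-L(y-v)=v_{k+1}(\zeta-\tau_v),\qquad\tau_v=v_{k+1}/2-x\theta_v-\varphi(w-\dot w(v)).$$
In the $2K$-box, $\tau_v=t_v+o(e)$ uniformly over near $s$. By Step 2, a candidate in that box is the outcome if and only if it passes the following test for every $v\in V$ with $w-\dot w(v)\in\Omega$:
$$\zeta\le\tau_v\ \text{ if }v_{k+1}>0,\qquad\zeta>\tau_v\ \text{ if }v_{k+1}<0. \tag{5}$$

The list of tests depends only on the refined cell containing $w$. For each cell in $\Omega$, let $I$ be the open interval of $\zeta$ that pass strictly when each $\tau_v$ is replaced by $t_v$. Call the cell *live* if $I\times\text{cell}$ meets the $2K$-box.

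A point in that intersection has frozen loss at most that of a witness in its own lattice translate. So it lies in the $K$-box. By connectedness, all of $I\times\text{cell}$ lies in the $K$-box. Hence live cells are bounded, and their intervals end at values $t_v$. By (5) and (iii), the outcome always lies in a live cell.

Let $t_{v^*}$ be the largest right endpoint of a live cell's interval. Let $W_{k+1}$ be the union of the live cells with that endpoint, and put
$$w_{k+1}=(\tau_{v^*}-\zeta)/(1+\theta_{v^*}).$$
Since $\theta_{v^*}=O(e)$, this has the form (3). Property (c) follows from (ii).

If the outcome has $w\in W_{k+1}$, then $w_{k+1}\ge0$ by (5). If it lies in another live cell, then $w_{k+1}\ge c'e/2$ by (iii). With Step 2, this proves (a), and the "only if" part of (b) for small $c$.

Conversely, suppose $w\in W_{k+1}$ and $0\le w_{k+1}\le ce$. Then $x$ is within $O(e)$ of its target, so $\zeta$ is within $2ce$ of $t_{v^*}$ and the profile lies in the $2K$-box. It passes the test for $v^*$ by assumption, and the others by (iii). So it is the outcome. This proves the claim.

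**Step 5: conclusion.** All intercepts on the equilibrium path are near. So (3) and (a) give $z_k=O(e_k)$ for every $k$, and typically $D(\delta)=O(e_n)$.

For the lower bound, return to the coordinates $(G,a)$. The set $S=f_n([1,2])$ does not depend on $a_n$. By Proposition 1, any point of $S$ within $e_n$ of $x_n^\delta$ is chosen at a near intercept. So by (i), $x_n^\delta$ typically has no other point of $S$ within $c'e_n/2$. For $n=1$ this is immediate.

There are only $O(1/e_n)$ points of $S$ that are isolated in this way. Since $x_n^0$ is affine in $a_n$ with slope at least 1, it lies within $\eta e_n$ of one of them only on a set of parameters of measure $O(\eta)$. Taking $\eta$ small completes the proof. ∎

### Proof of Proposition 5

Put
$$E_k=\delta^{2^{1-k}},\qquad\mu=\delta^{5/d},\qquad\ell_k=E_k\mu^{2(k-1)}.$$
The assumption on $d$ gives $\ell_k/\ell_{k+1}=E_{k+1}/\mu^2\le1$ for $k<h$. Regard each $f_i$ as a function on the fixed interval of intercepts that the parameter box allows. Call an agent of depth $k$ *coarse* if the jumps of $f_i$ smaller than $\ell_k$ have total size at most $\mu$.

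Leaves are coarse, since their jumps equal $\delta=\ell_1$. We show by induction that every agent is coarse with probability tending to one.

**Step 1: a coarse agent's overshoot is spread out.** Let $c$ be coarse with depth $k$, and let $t>0$. Put $\lambda=\mu\min\{t,\ell_k\}$ and $r=\lambda/\sqrt\mu$. Cut her interval of intercepts into cells of length $r$. Call a cell *bad* if $f_c$ varies by more than $\lambda$ on it.

At most $10/\ell_k$ cells contain a jump of size $\ell_k$ or more, and at most $\mu/\lambda$ others are bad. So bad cells have total length at most $11\sqrt\mu$. On any other cell, $z_c=f_c-m_c$ lies within $\lambda$ of a given number only on a set of length at most $3\lambda$, because $m_c$ has slope at least 1.

Let $\beta_c$ be her weight on her parent, and write $Z_c(x)=z_c(a_c+\beta_cx)$. Fix actions $x$ and $x'=x+t$. Then, over the draw of $(a_c,\beta_c)$,
$$\Pr\big(|Z_c(x')-Z_c(x)|\le\lambda\big)=O(\sqrt\mu). \tag{6}$$
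Indeed, $a_c+\beta_cx'$ lies in a bad cell with probability $O(\sqrt\mu)$. For the other cells, use the coordinates $s=a_c+\beta_cx$ and $\beta_c$, which have bounded joint density. For fixed $s$, the point $s+\beta_ct$ visits $O(t/r)$ cells. Each contributes a set of $\beta_c$ of length at most $3\lambda/t$. The total is $O(\lambda/r)=O(\sqrt\mu)$.

**Step 2: some child distinguishes any two actions.** Consider a parent of depth $k+1$. Condition on her children's functions $f_c$ and $m_c$, and suppose all her children are coarse. The pairs $(a_c,\beta_c)$ are independent, there are $O(\delta^{-2})$ pairs of actions, and $\delta^{-2}\mu^{d/2}\to0$.

So by (6), the following holds with probability tending to one. For any two actions at distance $0<t<\ell_{k+1}$, some child satisfies
$$|Z_c(x')-Z_c(x)|>\mu\min\{t,\ell_k\}\ge tE_{k+1}/\mu. \tag{7}$$
Fix such functions $Z_c$. The parent's weights $g_c$ on her children are still independent and uniform.

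**Step 3: small jumps are rare.** Write child $c$'s target as $b_c+B_cx$. Up to a constant, the parent's payoff is
$$U(x)=-\frac\kappa2(x-m)^2+\sum_cg_cxZ_c(x),$$
where $\kappa=1-2\sum_cg_cB_c$ and $\kappa m=s+\sum_cg_cb_c$. Fix all weights but one, and use $(m,g_c)$ as coordinates in place of $(s,g_c)$. For fixed $m$, the permitted values of $g_c$ form an interval, and $U(x)$ is affine in $g_c$ with slope
$$Q_c(x)=B_c(x-m)^2+xZ_c(x).$$
By Proposition 1, $Q_c=O(E_k)$ at every optimal action. So the kinks of the convex function $g_c\mapsto\max_xU(x)$ have total size $O(E_k)$.

Now consider a jump of the parent's response from $x$ to $x'=x+t$, and write $\Delta Q_c=Q_c(x')-Q_c(x)$. The jump occurs at the value $m(g_c)$ where $U(x)=U(x')$. Implicit differentiation gives $|m'(g_c)|=|\Delta Q_c|/(\kappa t)$. Change variables from $g_c$ to $m$ for each pair $(x,x')$, and sum over pairs:
$$\int\sum_{\text{jumps}}\frac{(\Delta Q_c)^2}{\kappa t}\,dg_c=\int\sum_{g_c:\ \text{a jump occurs at }m}|\Delta Q_c|\,dm=O(E_k). \tag{8}$$
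For the last step, note that at most one jump occurs at each $(m,g_c)$. Both its ends are optimal there, so $|\Delta Q_c|$ is at most the size of the kink.

At a jump, Proposition 1 also gives
$$\Delta Q_c=x\big(Z_c(x')-Z_c(x)\big)+O(tE_{k+1}).$$
Recall that $x\ge0.1$ and $\mu\to0$. So by (7), every jump with $t<\ell_{k+1}$ has a child for which $(\Delta Q_c)^2/t$ is at least a constant times $tE_k/\mu^2$. Summing (8) over children shows that these jumps have expected total size $O(\mu^2)$. By Markov's inequality, the parent is coarse with conditional probability $1-O(\mu)$. This completes the induction.

**Step 4: the root.** Apply the cell argument of Step 1 to the root, with $t=\ell_h$. If she is coarse, her overshoot is at most $\mu\ell_h$ in absolute value only on a set of intercepts of length $O(\sqrt\mu)$. Her intercept is independent of her response and target functions, and her overshoot equals $x_1^\delta-x_1^0$. So with probability tending to one,
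$$D(\delta)\ge\mu\ell_h\ge\delta^{\,2^{1-h}+10h/d}.$$
The upper bound is Proposition 1. ∎
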